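# Model-Based Separation at a Constant Error Rate Needs $N^{\log_2\ln N-O(1)}$ Linkage Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much error clustering under model-based separation can tolerate when each value of a black-box linkage function is wrong, independently and persistently, with probability $p$. For every constant $p\in(0,1/2)$, any algorithm needs $N^{\log_2\ln N-O(1)}$ evaluations to beat chance-level dendrogram purity, even when two chains cover almost all $N$ points. For $p<1/4$, a number of evaluations that matches this up to a polynomial factor recovers every cluster of at least $\ln^2N$ points, whatever its shape. When one unknown threshold divides connected from disconnected mergers, we find the exact worst-case exponent of recovering all clusters above a subpolynomial size, for every error rate bounded away from $1/2$. In that setting, $N^{2+o(1)}$ evaluations suffice precisely when $p\le N^{-1/2+o(1)}$.

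## 1 Introduction

Hierarchical agglomerative clustering (HAC) can be driven by any function that scores the merger of two groups of points. Monath, Kobren, Krishnamurthy, Glass and McCallum [1] formalize when such a *linkage function* agrees with a ground-truth clustering. In their *model-based separation*, clusters are the components of a hidden graph, and mergers that produce connected sets are preferred. The condition admits chain-shaped clusters as well as cliques, and it is the hypothesis of their recovery theorem for the incremental algorithm Grinch.

The linkage functions that motivate this condition are learned, and so they make mistakes. One large spurious score can make HAC join two clusters in its first step. For cliques, random mistakes are inexpensive to correct, because every point can be compared with many members of its cluster [2]. It is natural to hope that a better rearrangement rule would give the same robustness for chains.

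In this paper we show that no polynomial-time method does. At a constant error rate, finding chains takes $N^{\log_2\ln N-O(1)}$ evaluations. The bound is unconditional. It applies to adaptive, randomized algorithms that have all the data in advance and may evaluate any two disjoint sets. Yet the clusters are determined by the noisy scores. A connected set of about $\log_2\ln N$ points can be split in enough ways to outvote the errors, and the difficulty lies in finding one such set.

We also give matching algorithms. The first assumes only model-based separation and, for constant $p<1/4$, is optimal up to a polynomial factor. The second assumes a common threshold for connected mergers and is optimal up to a factor $N^{o(1)}$ in the worst case. Both recover all clusters above a subpolynomial size. The resulting exponent is piecewise linear in a normalized noise parameter, with infinitely many pieces.

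## 2 Noisy Linkage Functions for Clustering

Let $X$ be a set of $N$ points and let $G$ be an unknown graph on $X$. Its components are the ground-truth clusters. A set is *connected* if it induces a connected subgraph.

A *split* of a set $S$ is an unordered pair $\{A,B\}$ of disjoint nonempty sets with union $S$. The *order* of the split is $|S|$. A linkage function gives a real value $f(A,B)$ to disjoint nonempty sets, which are the only arguments used by HAC and Grinch.

### 2.1 Model-based Separation with Faults

**Definition 1 (Model-based Separation [1]).** The function $f$ *separates* $G$ if $f(A,B)>f(A,B')$ whenever $A\cup B$ is connected and $A\cup B'$ is not.

We call $f$ *calibrated* if there is a number $\tau$ such that $f(A,B)>\tau$ exactly when $A\cup B$ is connected. Calibration implies separation. It is the form of the condition used in the argument for Fact 1 of [1]. Our algorithms do not know $\tau$.

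**Definition 2 (Faults).** Fix $G$, a function $f$ that separates it, and an arbitrary linkage function $f'$. Then declare each split *faulty* independently with probability $p$. An evaluation at $(A,B)$ returns $\tilde f(A,B)$, which equals $f'(A,B)$ if $\{A,B\}$ is faulty and $f(A,B)$ otherwise.

Repeating an evaluation returns the same value. An algorithm knows $p$ and sees the data only through $\tilde f$. Throughout, $0<p=p(N)\le p_0$ for a constant $p_0<1/2$. "With high probability" means with probability $1-o(1)$, uniformly in $G$, $f$ and $f'$.

**Example 1 (Clique).** Let $f$ be the indicator that $A\cup B$ is connected, and let $f'=1-f$. If the clusters are cliques, evaluations on pairs of points form a faulty same-cluster oracle. For constant $p$, they suffice to recover all clusters larger than a suitable multiple of $\ln N$ [2].

**Example 2 (Chain).** Suppose a cluster is a path, and we know $i$ consecutive points of it. A proposed next point creates $i$ new subchains. These have
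$$t_i=\sum_{a=1}^{i}(2^a-1)=2^{i+1}-i-2$$
splits with which to test the proposal. For $j\ge2$, the proper subchains of a chain with $j$ points have, in total,
$$c_j=(t_1+\dots+t_{j-2})+t_{j-2}=3\cdot2^{j-1}-\tfrac{j(j+3)}2-1$$
splits, where $t_0=0$.

### 2.2 Cluster Trees

The output is a binary tree with leaf set $X$. A cluster is *recovered* if it is the leaf set of a node. If all clusters are recovered, the ground truth is a tree-consistent partition.

To define *dendrogram purity*, choose a uniformly random pair of distinct points from a common cluster. Purity is the expected fraction of the leaves below their lowest common ancestor that belong to that cluster. For $k$ large clusters of equal size, chance level is $1/k$.

### 2.3 The Exponent

Put
$$\ell=\ln\frac{1-p}{p},\qquad D=(1-2p)\ell,\qquad \alpha=\frac D{\ln N},\qquad \eta(\alpha)=\max_{j\ge2}\,(j-\alpha c_j).$$
Here $D$ is the Kullback–Leibler divergence between Bernoulli$(1-p)$ and Bernoulli$(p)$. Informally, $N^{j-\alpha c_j}$ counts the $j$-tuples whose proper subchains all look connected. If $p=N^{-a}$ for a constant $a>0$, then $\alpha\to a$.

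| Range of $\alpha$ | $[\frac12,\infty)$ | $[\frac17,\frac12]$ | $[\frac1{18},\frac17]$ | $[\frac1{41},\frac1{18}]$ |
|---|---|---|---|---|
| $\eta(\alpha)$ | $2$ | $3-2\alpha$ | $4-9\alpha$ | $5-27\alpha$ |

**Fact 1.** *A maximizing $j$ satisfies $\alpha t_{j-2}\le2/3$ and $\alpha c_j\le2$. Consequently $j=O(\ln\ln N)$, and $\eta((1-\varepsilon)\alpha)\le\eta(\alpha)+4\varepsilon$ for $0<\varepsilon\le1/2$.*

The two inequalities are trivial for $j=2$. For $j\ge3$, use $t_i\ge2t_{i-1}$ to obtain
$$1\ge\alpha(c_j-c_{j-1})=\alpha(2t_{j-2}-t_{j-3})\ge\tfrac32\alpha t_{j-2},\qquad c_j\le3t_{j-2}.$$
The bound on $j$ follows because $D$ is bounded away from zero. For the last claim, apply the second inequality to a maximizer for $(1-\varepsilon)\alpha$.

For constant $p$, the quadratic part of $c_j$ contributes only $o(1)$ to $\eta$. Choosing $j$ so that $x=3\alpha2^{j-1}$ lies in $[1,2)$ gives
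$$\eta(\alpha)=\log_2\frac{\ln N}{3D}+(1+\log_2x-x)+o(1).\tag{1}$$
The middle term oscillates within $[0,0.087]$.

## 3 Hiding, Growing and Sieving

We first describe instances on which every algorithm is slow. We then give a simple algorithm that tries all small seeds, and a faster one that discards most seeds without examining them.

### 3.1 Hidden Chains

Arrange $km$ *positions* in $k$ rows of length $m$, and let $\pi$ be a uniformly random injection from the positions into $X$. Join the points at consecutive positions of each row, and leave all other points isolated. Let $f$ be the indicator that $A\cup B$ is connected, and let $f'=1-f$. This $f$ is symmetric and calibrated, with a known threshold.

**Theorem 1.** *Fix $k\ge2$ and $\varepsilon>0$. There is a constant $C=C(\varepsilon,p_0)$ with the following property. Suppose that $m\ge\ln N$ and $km\le N-N/\ln N$. Every randomized algorithm that makes at most*
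$$N^{\eta(\alpha)-\varepsilon}/m^{C}$$
*evaluations on the hidden-chain instance outputs a tree of expected dendrogram purity at most $1/k+o(1)$.*

Take $k=2$ and the largest permitted $m$. Two clusters then contain all but a vanishing fraction of the data. By (1), at constant $p$ it takes $N^{\log_2\ln N-O(1)}$ evaluations to reach expected purity $0.51$.

The proof shows that evaluations of small sets cannot detect the removal of a short stretch from a chain. It follows that they neither locate a connected set of the critical size nor reveal how long pieces of the chains fit together.

### 3.2 Growing from Seeds

Definition 1 only compares values with the same first argument, so our first algorithm makes only such comparisons. Let $s=\lceil\log_2\ln N\rceil+C'$, where $C'$ is a large integer depending on $p$. For each set $S$ of size $a\ge s$, fix
$$K_a=\min\{2^a-a-2,\lceil\ln^2N\rceil\}$$
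subsets $A\subset S$ with $2\le|A|<a$. For $y,y'\notin S$, say that $y$ *defeats* $y'$ if
$$\tilde f\big(A,(S\setminus A)\cup\{y\}\big)>\tilde f\big(A,(S\setminus A)\cup\{y'\}\big)$$
for more than half of these $A$.

**Algorithm 1 (`grow`).**

1. Start from each $s$-set $Z$ and repeatedly append a point that defeats the most others. This orders $X$. Write $Z_a$ for the first $a$ points.
2. For each $u$, select the ordering from a seed $Z\ni u$ that maximizes the lower median of $\tilde f(\{u\},Z_a\setminus\{u\})$ over $\frac12\ln^2N\le a\le\ln^2N$.
3. Collect the sets that are prefixes of the selected ordering of each of their members. Output a binary tree containing them.

**Theorem 2.** *Fix a constant $p<1/4$, and let $f$ separate an arbitrary graph $G$. Algorithm 1 makes $N^{\log_2\ln N+O(1)}$ evaluations. With high probability it recovers every cluster of at least $\ln^2N$ points.*

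### 3.3 Sieving

Now suppose that $f$ is calibrated. Give each split a fixed orientation, so that it has one observed value. For a constant $\varepsilon\in(0,1/2]$, set
$$\rho=p+\tfrac\varepsilon2(1-2p),\qquad \gamma=\tfrac\varepsilon2(1-2p_0),\qquad \kappa=\prod_{a\ge1}\big(1-e^{-2\gamma^2(2^a-1)}\big)>0,$$
$$w=\lceil2\log_2\ln N\rceil,\qquad \Delta=\lceil(4/\kappa)^w\ln^2N\rceil,\qquad b_i=2w\Delta+\lceil12Ne^{-(1-\varepsilon)Dt_i}\rceil.$$
Note that $\Delta$ is polylogarithmic in $N$.

If $S$ has $r\ge1$ splits, let $g(S)$ be the $(\lfloor\rho r\rfloor+1)$-th smallest of their observed values. For a sequence $Z=(z_1,\dots,z_i)$ of distinct points and $y\notin Z$, let
$$h(Z,y)=\min_{1\le a\le i}g(\{z_1,\dots,z_a,y\}).$$
We define nested candidate lists. The list of the empty sequence is $X$. The list $\mathrm{List}(z_1,\dots,z_i)$ consists of the $b_i$ points of $\mathrm{List}(z_1,\dots,z_{i-1})\setminus\{z_i\}$ with the largest $h(Z,\cdot)$, or all of them if there are fewer. Ties are broken in a fixed order.

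A large connected graph has either a long path or a vertex of high degree, so we search for two kinds of sequence:

- $Z$ is a *path sequence* if $z_a\in\mathrm{List}(z_{a+1},\dots,z_i)$ for all $a<i$.
- $Z$ is a *star sequence* if $z_{a+1}\in\mathrm{List}(z_1,\dots,z_a)$ for all $a<i$.

To *examine* a $w$-set $W$ is to compute $\mathrm{med}(W)$, the median observed value of its splits. Each point $u$ keeps the examined set $W_u\ni u$ of largest median so far.

**Algorithm 2 (`sieve`).**

1. Generate all path and star sequences of lengths $1,\dots,w$. Examine those of length $w$, and one arbitrary $w$-set containing each point.
2. Repeat $N$ times: take the unprocessed point $u$ with largest $\mathrm{med}(W_u)$, mark it processed, and examine every set obtained from this $W_u$ by replacing one point.
3. Give each pair of points the largest median of an examined set containing both, or $-\infty$ if there is none. Output the single-linkage tree of these similarities.

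Let $m_0=\lceil\exp((\ln\ln N)^3)\rceil=N^{o(1)}$.

**Theorem 3.** *Let $f$ be calibrated for an arbitrary graph $G$. Algorithm 2 makes at most $N^{\eta(\alpha)+4\varepsilon+o(1)}$ evaluations. With high probability it recovers every cluster of at least $m_0$ points.*

Combining this with Theorem 1 for $k=2$ and $m=m_0$, and letting $\varepsilon$ be arbitrarily small, determines the exponent.

**Corollary 1.** *For calibrated linkage functions, the optimal worst-case number of evaluations needed to recover all clusters of at least $m_0$ points with probability $2/3$ is $N^{\eta(\alpha)+o(1)}$. It is $N^{2+o(1)}$ if and only if $p\le N^{-1/2+o(1)}$.*

The three theorems are proved in the appendix.

## 4 Related Work

The closest work is [1], which introduces model-based separation and the clique and chain examples, and treats error-free linkage functions. We use its definition but not its recovery theorem. The clique case corresponds to the strict separation of Balcan, Blum and Vempala [3], and step 3 of `grow` is the familiar nested-prefix argument from that setting. Llama [4] handles a relaxation of model-based separation by producing a DAG in place of a tree. We know of no earlier superpolynomial lower bound on the evaluations needed to cluster such data.

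Mazumdar and Saha [2] study persistent errors in same-cluster queries. Del Pia, Ma and Tzamos [5] let randomly chosen answers be adversarial, and Definition 2 is in the same spirit. These models have only $\binom N2$ possible queries. When the noise on an edge query is redrawn at each repetition, graph connectivity has complexity $\Theta(N^2\log N)$ [6]. Error-free queries about the connectivity of induced subgraphs, or their number of components, are studied in [7, 8]. Hassidim and Singer [9] overcome persistent noise in a set function by aggregating over related sets, as we do over splits.

Planted Hamiltonian cycles [10] and planted paths [11] have been analyzed through likelihood ratios for pairwise observations. Our lower bound must also handle adaptive queries to large sets, which carry enough information to solve the problem. Its fractional-moment step is Gallager's device from coding theory [12]. The level-by-level pruning in `sieve` follows the idea of Apriori [13].

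## 5 Conclusion

Model-based separation treats cliques and chains alike, but persistent errors set them apart. At a constant error rate, large cliques need only pair evaluations, while chains need superpolynomially many evaluations. No black-box modification of HAC or Grinch avoids this cost.

Our upper bounds rely on independent faults among the splits of a set. The exact exponent is for calibrated functions, and its lower bound uses clusters of size $N^{o(1)}$. For clusters of linear size, and for uncalibrated functions, the exact exponent remains open.

## A Proof of Theorem 1

We may assume $\varepsilon\le1/10$, and it suffices to prove the theorem with $3\varepsilon$ in place of $\varepsilon$. Let $j$ attain $\eta(\alpha)$, and put $M=10j=O(\ln\ln N)$.

An *interval* is a set of consecutive positions in one row. Let $Y$ be the collection of observed bits of all splits of order less than $j$. Given $\pi$, these bits are independent. A bit is Bernoulli$(1-p)$ if its union is the image of an interval, and Bernoulli$(p)$ otherwise.

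The likelihood ratio of these two laws is $\lambda(1)=e^\ell$, $\lambda(0)=e^{-\ell}$. Set $\theta=\varepsilon(1-2p_0)/\ln(4/\varepsilon)\in(0,1)$. For $\xi\sim\mathrm{Bernoulli}(1-p)$,
$$\mathbb E\,\lambda(\xi)^\theta\le e^{\theta(1+\varepsilon)D}.\tag{2}$$
If $p\le\varepsilon/4$, this holds because $\ell\le(1+\varepsilon)D$. Otherwise $\ell\le\ln(4/\varepsilon)$, so $\theta\ell^2\le\varepsilon D$, and Hoeffding's lemma bounds the left side by $e^{\theta D+\theta^2\ell^2/2}$.

**Definition 3 (Gap).** A *gap* is an interval of $M$ positions, or a shorter interval that contains an end of its row.

**Lemma 1 (Gap Lemma).** *Fix disjoint gaps with at most $\ln N$ positions in total, and condition on $\pi$ outside them. Let $P$ be the law of $Y$. Let $Q$ be the law obtained by treating the images of all intervals that meet a gap as disconnected. Then $L=dP/dQ$ satisfies*
$$\mathbb E_PL^\theta\le1+o(1),$$
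*and $P$ and $Q$ have total variation distance $o(1)$. Both bounds are uniform in the gaps and the conditioning.*

*Proof.* Call the points not placed outside the gaps the *pool*. A *completion* is an injection of the gap positions into the pool. For a completion $\sigma$, let $\mathcal I(\sigma)$ be the set of splits of order less than $j$ whose union is the image of an interval meeting a gap. Such a union contains a pool point, so its bits are Bernoulli$(p)$ under $Q$. The law $Q$ does not depend on the completion, and
$$L=\mathbb E_{\sigma'}\prod_{e\in\mathcal I(\sigma')}\lambda(Y_e),$$
where $\sigma'$ is a uniform completion.

Condition on the true completion $\sigma$ and on the bits in $\mathcal I(\sigma)$. The factors with $e\notin\mathcal I(\sigma)$ are independent and have mean one. The conditional mean of $L$ is therefore
$$\mathbb E_{\sigma'}\prod_{e\in\mathcal I(\sigma)\cap\mathcal I(\sigma')}\lambda(Y_e).$$

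Let $O$ be the set of gap positions that $\sigma'$ maps into the image of $\sigma$. Call $\phi=\sigma'|_O$ the *pattern* of $\sigma'$. Call an interval *shared* if the splits of its image under $\sigma'$ lie in $\mathcal I(\sigma)\cap\mathcal I(\sigma')$. A shared interval meets $O$ and contains no gap position outside $O$. Thus the intersection is a set $\mathcal I_\phi$ determined by the pattern.

There are at most $(\ln N)^{2s}$ patterns with $|O|=s$. Each has probability at most $(\ln N/N)^s$, because every gap position has at least $N-km\ge N/\ln N$ points available.

We claim that $|\mathcal I_\phi|\le1.1\,t_{j-2}|O|$. Consider a maximal run $R$ of positions of $O$ within one gap.

**Case 1:** $R$ is not an entire gap of length $M$. On at least one side, $R$ is then bounded by the end of the row or by a gap position outside $O$. Every shared interval that meets $R$ has its endpoint on that side in $R$. The intervals of length less than $j$ with a given left endpoint, or a given right endpoint, carry at most $t_{j-2}$ splits. So $R$ accounts for at most $t_{j-2}|R|$ splits.

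**Case 2:** $R$ is an entire gap of length $M$. An interval of length less than $j$ that meets $R$ has one of at most $M+j=1.1|R|$ left endpoints. So $R$ accounts for at most $1.1\,t_{j-2}|R|$ splits.

Summing over runs proves the claim. Now apply conditional Jensen to $x\mapsto x^\theta$, then the inequality $(\sum x_i)^\theta\le\sum x_i^\theta$, and then (2). For every $\sigma$,
$$\mathbb E[L^\theta\mid\sigma]\le\sum_\phi\Pr(\phi)^\theta e^{\theta(1+\varepsilon)D|\mathcal I_\phi|}.$$
By Fact 1, $1.1(1+\varepsilon)Dt_{j-2}\le0.81\ln N$. The sum is thus at most
$$\sum_{s\ge0}\big((\ln N)^{2+\theta}N^{-0.19\theta}\big)^s=1+o(1).$$
Finally, $\mathbb E_P\ln L\le\theta^{-1}\ln\mathbb E_PL^\theta=o(1)$, and Pinsker's inequality bounds the total variation distance. ∎

Define the *blind run* of an algorithm by answering each evaluation of order at least $j$ as though its union were disconnected, that is, with its fault indicator. Smaller evaluations are answered from $Y$. Let $\omega$ consist of the algorithm's coins and the fault indicators of order at least $j$. The blind run is a function of $(Y,\omega)$, and $\omega$ is independent of $(\pi,Y)$.

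**Lemma 2 (Blindness Lemma).** *If an algorithm makes at most $q\le N^{\eta(\alpha)-3\varepsilon}m^{-1-1/\theta}$ evaluations, then its real and blind runs agree with high probability.*

*Proof.* The runs agree unless the blind run evaluates a split of a connected set with at least $j$ points. Such a set contains $\pi(U)$ for some interval $U$ of length $j$.

Fix $U$. Take as gaps the $M$ positions on each side of $U$, truncated at the ends of the row and omitted if empty. Let $J$ be the union of $U$ and these gaps. Condition on $\omega$ and on $\pi$ outside $J$, and call a point *free* if it has not been placed outside $J$.

A connected set containing $\pi(U)$ has at most $|J|\le3M$ free points. Consider the unions evaluated by the blind run that have at most $3M$ free points. Let $\mathcal S(Y)$ consist of all ordered $j$-tuples of distinct free points contained in one of these unions. Then $|\mathcal S(Y)|\le q(3M)^j$, and it suffices to bound the probability that the tuple $\pi(U)$ lies in $\mathcal S(Y)$.

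Let $P_z$ be the law of $Y$ given $\pi(U)=z$. Let $Q_0$ be the law that treats all intervals meeting $J$ as disconnected. It does not depend on $z$. An interval that avoids the gaps lies either inside $U$ or outside $J$. Hence
$$\Lambda_z:=\frac{dP_z}{dQ_0}=A_zL_z,$$
where $L_z$ is the ratio from the Gap Lemma and $A_z$ is the product of $\lambda(Y_e)$ over the $c_j$ splits of proper subchains of $z$.

Under $P_z$, the bits in $A_z$ are Bernoulli$(1-p)$ and independent of all other bits, and $L_z$ does not involve them. By (2), Fact 1 and the Gap Lemma, for large $N$,
$$\mathbb E_{P_z}\Lambda_z^\theta\le2N^{\theta(\alpha c_j+2\varepsilon)}.$$
Put $T=N^{\alpha c_j+2\varepsilon}(m\ln N)^{1/\theta}$. Markov's inequality gives $P_z(\Lambda_z>T)\le2/(m\ln N)$. Each $z$ has prior probability at most $(\ln N/N)^j$. Therefore
$$\begin{aligned}\Pr[\pi(U)\in\mathcal S(Y)]&\le\frac2{m\ln N}+\Big(\frac{\ln N}N\Big)^jT\sum_zQ_0\big(z\in\mathcal S(Y)\big)\\&\le\frac2{m\ln N}+qT\Big(\frac{3M\ln N}N\Big)^j.\end{aligned}$$
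There are at most $km$ choices of $U$, and $(3M\ln N)^j=N^{o(1)}$. The total probability is at most
$$\frac{2k}{\ln N}+q\,m^{1+1/\theta}N^{-\eta(\alpha)+2\varepsilon+o(1)}=o(1).\qquad∎$$

*Proof of Theorem 1.* Take $C=1+1/\theta$. By the Blindness Lemma, it suffices to bound the purity of the tree from the blind run.

Fix an integer $H\ge3$ and put $n=km$. Place $H-1$ gaps of length $M$ at the same locations in every row, dividing each row into $H$ blocks of at most $m/H$ positions. The $k$ blocks at one location form a *column*, which has at most $n/H$ points. For block points $x\ne y$, let $V(x,y)$ be the set of block points below their lowest common ancestor.

Purity is an average over $(1-o(1))n^2/k$ ordered pairs. We discard three kinds of pair:

- There are $o(n^2)$ pairs that involve a gap point.
- There are at most $n^2/H$ pairs within one column.
- There are at most $n^2/\sqrt H$ pairs with $|V(x,y)|<n/\sqrt H$. Indeed, for fixed $x$, all such $y$ lie below one ancestor with fewer than $n/\sqrt H$ block points.

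For a remaining pair, gap points make up an $o(1)$ fraction of the leaves below the common ancestor. Points in the columns of $x$ and $y$ make up a fraction of at most $2/\sqrt H$. Thus the purity is at most $\Phi+O(k/\sqrt H)+o(1)$, where
$$\Phi=\frac k{n^2}\sum_{(x,y)}\frac1{|V(x,y)|}\sum_z\mathbf 1[x,y,z\text{ lie in one row}].$$
Here $(x,y)$ ranges over pairs of block points in different columns with $|V(x,y)|\ge n/\sqrt H$, and $z$ ranges over the points of $V(x,y)$ in the other columns.

The quantity $\Phi$ lies in $[0,k]$ and depends only on $Y$, $\omega$ and $\pi$ outside the gaps. By the Gap Lemma, drawing $Y$ from $Q$ changes its expectation by $o(1)$.

Condition on the unordered collection of $k$ block sequences in each column. These collections determine $Q$. So when $Y$ is drawn from $Q$, the assignments of blocks to rows are uniform, independent across columns, and independent of the tree. Three points in different columns then share a row with probability $1/k^2$, and $\mathbb E\Phi\le1/k$. Let $N\to\infty$ and then $H\to\infty$. ∎

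## B Proof of Theorem 2

Call a growth step from a set $S$ of size $a$ *reliable* if, for every $y\notin S$, fewer than $K_a/4$ of the splits used for $y$ are faulty.

**Lemma 3 (Growth Lemma).** *A reliable step from a connected proper subset of a component produces a connected set.*

*Proof.* Suppose that $S\cup\{y\}$ is connected and $S\cup\{y'\}$ is not. For more than half of the chosen $A$, neither split is faulty, so $y$ defeats $y'$ by Definition 1. If there are $d$ points like $y'$, then $y$ has at least $d$ wins and each of them has at most $d-1$. At least one point like $y$ exists. ∎

*Proof of Theorem 2.* There are at most $N^s$ seeds, and each costs $O(N^2\ln^2N)$ evaluations.

For a fixed seed $Z$, the set $Z_a$ is determined by splits of order at most $a$, while the next step uses splits of order $a+1$. By Hoeffding's inequality, that step is unreliable with probability at most $Ne^{-2(1/4-p)^2K_a}$. For large $C'$ this is at most $N^{-3}$. For $a\ge\frac12\ln^2N$ it is $e^{-\Omega(\ln^2N)}$.

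For each $u$ in a component of at least $\ln^2N$ points, fix in advance a connected seed $Z^u\ni u$. Since $N^s=e^{o(\ln^2N)}$, the following hold with high probability:

1. All steps in the orderings from the seeds $Z^u$ are reliable.
2. In every ordering, all steps with $a\ge\frac12\ln^2N$ are reliable.
3. For every seed $Z$ and every $u\in Z$, fewer than half of the splits used in step 2 are faulty.

For the third event, note that step 1 uses only splits with at least two points on each side. The faults of splits with a singleton side are therefore independent of all the orderings, and Hoeffding's inequality applies again.

Fix such a point $u$. By Definition 1, there is a number $\tau_u$ such that $f(\{u\},B)>\tau_u$ exactly when $B\cup\{u\}$ is connected. By the first and third events, the median for $Z^u$ exceeds $\tau_u$. So does the median for the selected seed $Z$. By the third event, some $Z_a$ with $a\ge\frac12\ln^2N$ is then connected. By the second event and the Growth Lemma, the later prefixes stay connected until they exhaust the component of $u$. That component is thus a prefix of the ordering selected by each of its members.

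If two sets collected in step 3 share a point $u$, both are prefixes of the ordering of $u$, so they are nested. Hence a binary tree containing all the collected sets exists. ∎

## C Proof of Theorem 3

**Lemma 4 (Counting Lemma).** *Algorithm 2 makes at most $N^{\eta(\alpha)+4\varepsilon+o(1)}$ evaluations.*

*Proof.* A prefix of a star sequence is a star sequence. A suffix of a path sequence is a path sequence, and so is a prefix, because the lists are nested. We can therefore generate both kinds by increasing length, computing lists only for generated sequences.

There are at most $2Nb_1\cdots b_{i-1}$ sequences of length $i$. Given the list and scores for the prefix, the list of each needs at most $b_{i-1}$ new values of $g$ (note that $b_0\ge N$). Each value of $g$ or of $\mathrm{med}$ costs at most $2^w$ evaluations. Step 1 thus costs at most
$$N^{o(1)}\max_{1\le i\le w}\;N(b_1\cdots b_{i-1})\,b_{i-1}.$$

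Write $\alpha'=(1-\varepsilon)\alpha$. Up to a polylogarithmic factor, $b_a$ equals $N^{\max\{0,1-\alpha't_a\}}$, and $w$ such factors multiply to $N^{o(1)}$. If $\alpha't_{i-1}\le1$, the exponent of the $i$-th term is
$$i+1-\alpha'(t_1+\dots+t_{i-1}+t_{i-1})=i+1-\alpha'c_{i+1}\le\eta(\alpha').$$
For larger $i$, the exponent is at most that of the last such term. Step 2 costs $N^{2+o(1)}$ evaluations, and $\eta\ge2$. Now apply Fact 1. ∎

Call a set with $r$ splits *clean* if at most $\rho r$ of them are faulty. A clean connected set has $g>\tau$. By Hoeffding's inequality, a set is clean with probability at least $1-e^{-2\gamma^2r}\ge\kappa$, independently for different sets.

**Lemma 5 (Sieving Lemma).** *With high probability, for every sequence $Z$ of length $1\le i<w$, at most $b_i/2$ points $y\notin Z$ have no neighbor in $Z$ and satisfy $h(Z,y)>\tau$.*

*Proof.* For such a point, all the sets $\{z_1,\dots,z_a,y\}$ are disconnected and have $g>\tau$. So at least $(1-\rho)t_i$ of their $t_i$ splits are faulty.

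The function $x\mapsto\mathrm{KL}(x\,\|\,p)$ is convex, with value $D$ and derivative $2\ell$ at $x=1-p$. Hence
$$\mathrm{KL}(1-\rho\,\|\,p)\ge D-2\ell(\rho-p)=(1-\varepsilon)D.$$
By the Chernoff bound, this many faults occur with probability at most $e^{-(1-\varepsilon)Dt_i}$, independently for different $y$. The number $b_i/2$ is at least six times the expected count, and at least $\ln^2N$. It is therefore exceeded with probability at most $2^{-\ln^2N}$. Take a union bound over the at most $N^w$ sequences. ∎

**Lemma 6 (Seeding Lemma).** *With high probability, step 1 examines a connected $w$-set in every component of at least $m_0$ points.*

*Proof.* Fix such a component. We show that the probability that the Sieving Lemma's event holds and the component is missed is $e^{-\Omega(\ln^2N)}$. A union bound over components then proves the lemma.

**Case 1:** all degrees in the component are less than $\Delta$. A ball of radius $w$ has at most $\Delta^{w+1}$ points, and for large $N$,
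$$w\Delta^{w+2}=e^{O((\ln\ln N)^2)}<m_0.$$
We can therefore choose $\Delta$ disjoint paths of $w$ points. To find the next one, start at distance more than $w$ from all earlier paths and follow a shortest path toward a point at distance more than $w$ from the start.

For each path, all subpaths of at least two points are clean with probability at least $\kappa^w$, independently across paths. So some path $x_1,\dots,x_w$ has this property, except with probability $e^{-\Delta\kappa^w}\le e^{-\ln^2N}$.

For $Z=(x_{a+1},\dots,x_{a+i})$ with $a\ge1$, we then have $h(Z,x_a)>\tau$. By the Sieving Lemma, at most $w\Delta+b_i/2\le b_i$ points $y$ satisfy $h(Z,y)>\tau$. Induction on $i$ shows that $x_a\in\mathrm{List}(Z)$. Thus $(x_1,\dots,x_w)$ is a path sequence.

**Case 2:** some point $c$ has degree at least $\Delta$. Call $y$ *good* for $Z$ if $y\in\mathrm{List}(Z)$, $h(Z,y)>\tau$, and $y$ has a neighbor in $Z$. Put $d_i=\Delta(\kappa/4)^i$, so that $d_i\ge\ln^2N$ for $i\le w$. We construct star sequences $Z_1,\dots,Z_{w-1}$ with three properties: $Z_i$ is connected, it is determined by the splits of order at most $i$, and it has at least $d_i$ good points.

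Let $Z_1=(c)$, and call the neighbors of $c$ its *candidates*. For $i>1$, form $Z_i$ by appending the first good point of $Z_{i-1}$, and call the other good points of $Z_{i-1}$ its candidates. In either case there are at least $d_{i-1}-1$ candidates, and they too are determined by the splits of order at most $i$.

For each candidate $y$, the set $Z_i\cup\{y\}$ is connected and has $i+1$ points. Given the splits of order at most $i$, these sets are clean independently, each with probability at least $\kappa$. By the Chernoff bound, at least $d_i$ are clean, except with probability $e^{-\Omega(\ln^2N)}$. The corresponding candidates lie in the preceding list and satisfy $h(Z_i,y)>\tau$.

If they all enter $\mathrm{List}(Z_i)$, they are good. Otherwise the list has $b_i$ entries, all with $h>\tau$, and by the Sieving Lemma at least $b_i/2\ge d_i$ of them are good. This completes the induction. Appending a good point to $Z_{w-1}$ gives a connected star sequence of length $w$. ∎

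*Proof of Theorem 3.* The Counting Lemma bounds the cost. A $w$-set has $\Omega(\ln^2N)$ splits, and there are $e^{o(\ln^2N)}$ such sets. With high probability, fewer than half of the splits of every $w$-set are faulty. In that event, $\mathrm{med}(W)>\tau$ exactly when $W$ is connected. Assume this event and the conclusion of the Seeding Lemma.

Suppose that $u$ is processed while $W_u$ is connected, and let $v$ be a neighbor of $u$. Then some examined connected set contains both $u$ and $v$. If $v\in W_u$, take $W_u$. Otherwise, remove a leaf other than $u$ from a spanning tree of $W_u$, and add $v$. From then on $W_v$ is connected.

Consider the first time between iterations of step 2, possibly after the last, at which no unprocessed point holds a connected set. Every point processed so far held a connected set when it was processed. Its neighbors thus hold connected sets, so they have been processed too. The processed points therefore form a union of components. By the Seeding Lemma, this union includes every component of at least $m_0$ points.

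Every edge of such a component consequently has similarity greater than $\tau$ in step 3. No pair from different components does. Single linkage therefore completes each of these components before joining it to anything else. ∎
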